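\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qr}{q_{\rm ref}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The optimal tracking exponent of nonholonomic kinematic models with longitudinal and lateral slip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under lateral slip, a nonholonomic robot can in general follow a reference only up to an ultimate bound. This work determines the best power law for that bound, in the worst case over references of bounded speed, for every driftless model whose vector fields are bounded together with each of their derivatives. The slip may vary arbitrarily fast, the configuration is measured exactly, and no limit is imposed on the inputs. For lateral slip of small relative size $\delta$, the critical power is $\delta^{1/\kappa}$, where $\kappa$ is the highest order to which small hypersurfaces can be tangent to the control vector fields. Every smaller exponent is achieved by sampled feedback from suitable initial configurations. No larger exponent can be achieved, even when the slip is smooth and known in advance. No rank condition is needed, and $\kappa$ can be fractional. If the derived flag has constant ranks and first spans the tangent space, uniformly, after $d\ge1$ steps, then $\kappa=d$ and a smooth global controller is optimal up to a constant factor. For a robot towing trailers, small lateral slip $\bar\sigma_i$ at the $i$th trailer costs an error of order $\bar\sigma_i^{1/(i+1)}$.
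\end{abstract}

\section{Introduction}

Kinematic controllers for wheeled vehicles are designed from rolling constraints that real wheels only approximately obey. Longitudinal slip changes the speed produced by each actuator. Lateral slip adds a velocity, proportional to the rolling speed, in a direction that the constraints forbid \citep{WangLow}. The second effect is the harder one to counter, because every corrective maneuver produces more slip.

For the differential-drive robot, \citet{Burghi} proved that a smooth adaptive controller makes the tracking error locally ultimately bounded. Their result requires small lateral slip, slowly varying longitudinal slip, small adaptation gains, and a slowly varying reference that keeps moving forward. Robust designs also exist for other particular vehicles, such as skid-steering robots \citep{Kozlowski} and uncertain Dubins vehicles \citep{Xue}. Each of these results describes one controller. They leave open how much of the error is forced by the slip, whether estimating the slip can remove it, and how the answer depends on the vehicle.

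For general controllable driftless models, the transverse function approach gives arbitrarily accurate tracking in the absence of slip \citep{MS01,MS03}, and it has been applied to trailers \citep{Pazderski}. Oscillating feedback can cope with additive drift \citep{GZ} and with unknown smooth vector fields \citep{Suttner}. Iterated steering stabilizes fixed systems close to a chained one \citep{BR}, and Chow's theorem has been extended to bounded measurable brackets \citep{FGR}. None of this covers a perturbation of the vector fields that is small only in amplitude, since such a perturbation can cancel the brackets altogether.

This work identifies the obstruction for all smooth driftless models with bounded derivatives. Suppose that the control vector fields are almost tangent to a small piece of hypersurface. A small slip can then make them exactly tangent, and the robot cannot cross that piece. The main result, Theorem~\ref{thm:main}, states that this is the only obstruction at the level of exponents, in the worst case over references and with unrestricted inputs. In particular, unknown and arbitrarily fast slip has the same critical exponent as smooth slip that is known in advance. For uniformly bracket-generating models with a regular derived flag, Theorem~\ref{thm:smooth} gives bounds that match up to constants and are attained by a smooth controller. To our knowledge, neither law was previously known.

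Several ingredients are classical. The smooth controller is a transverse function design, with a Lyapunov function defined implicitly as in \citet{Korobov}. The sets called traps below are stable sets in the sense of \citet{KS}. Their study is a quantitative form of the fact that the vector fields tangent to a closed set form a Lie algebra \citep{Bony}. Composed flows are used as in quantitative Frobenius theory \citep{NSW,LTW}, and the number $\kappa$ is modeled on the orders of contact of \citet{DAngelo}. The new step is to extract a smooth, almost tangent hypersurface from the failure of robust steering, without assuming that any distribution has constant rank.

Section~\ref{sec:model} describes the model. Section~\ref{sec:bounds} states and proves the two theorems, and Section~\ref{sec:examples} applies them to examples. Three auxiliary lemmas are proved in the Appendix.

\section{Kinematic model of a nonholonomic system with slip}\label{sec:model}

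Let $q\in\R^n$, $n\ge2$, be the configuration, with angles lifted to $\R$. The model is
\begin{equation}\label{eq:model}
\dot q=\sum_{i=1}^m\frac{u_i(t)}{a_i(t)}\big(X_i(q)+s_i(t)\big),
\end{equation}
where the inputs $u_i$ are measurable and locally bounded. The scalars $a_i$ are the longitudinal slip parameters, and the vectors $s_i\in\R^n$ are the lateral slip. The slip has \emph{size} $\delta$ if $|s_i(t)|\le\delta$ for all $i$ and $t$. It is \emph{static} if $a_i\equiv1$ and $s_i(t)=S_i(q(t))$ for smooth vector fields $S_i$.

The robot of \citet{Burghi}, with wheel radius $r$, wheel spacing $b$ and lateral slip $\sigma$, is the case in which $q=(x,y,\theta)$, the $u_i$ are the wheel speeds, and
\[
X_{1,2}=\frac r2\,(\cos\theta,\ \sin\theta,\ \mp2/b)^T,\qquad
s_1=s_2=\frac r2\,\sigma(t)\,(\sin\theta,\ -\cos\theta,\ 0)^T .
\]

\begin{Assumption}\label{ass:1}
The fields $X_i$ are smooth, and they and each of their derivatives are bounded on $\R^n$. The signals $a_i$ and $s_i$ are measurable, and $1\le a_i(t)\le\bar a$ for a finite constant $\bar a$.
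\end{Assumption}

This assumption is in force throughout. Notice that $\bar a$ may be large and that the rate of variation of the slip is unrestricted.

\section{Optimal ultimate bounds}\label{sec:bounds}

Section~\ref{sec:prelim} poses the problem, and Section~\ref{sec:smooth} treats bracket-generating models with a smooth control law. The main result is stated in Section~\ref{sec:main}. Its proof is completed in Sections~\ref{sec:traps} and~\ref{sec:climb}.

\subsection{Preliminaries}\label{sec:prelim}

A \emph{reference} is a curve $\qr:[0,\infty)\to\R^n$ with Lipschitz constant at most one. It is \emph{feasible} if it is a trajectory of the slip-free model. The controller observes $q(t)$ and $\qr(t)$, and its goal is to make $e=q-\qr$ ultimately small.

The letters $c$ and $C$ denote positive constants that may change from line to line. The flow of a field $Y$ is $e^{tY}$, the derivative of a function $F$ along $Y$ is $YF$, and covectors are rows. A covector $p$ carried by the linearized flow of $W$ satisfies
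\begin{equation}\label{eq:transport}
\frac{d}{dt}(pY)=p[W,Y].
\end{equation}

Let $\cY_0=\{X_1,\dots,X_m\}$ and $\cY_{j+1}=\cY_j\cup\{[Y,Z]:Y,Z\in\cY_j\}$. The spans $E^j(q)$ of these families form the \emph{derived flag}. For a covector $p$ at $q$, let $|p|_j=\max_{Y\in\cY_j}|pY(q)|$. The following uniform bracket-generating condition is used only where stated.

\begin{Assumption}\label{ass:2}
There are $d\ge1$ and $C$ such that $|p|\le C|p|_d$ for every covector $p$ at every point.
\end{Assumption}

Under this assumption, the slip has \emph{type} $(\delta_1,\dots,\delta_d)$ if $|ps_i(t)|\le\sum_j\delta_j|p|_j$ for all $i$, all $t$, and every covector $p$ at $q(t)$. Thus $\delta_j$ bounds the slip along $E^j$. Slip of size $\delta$ has type $(0,\dots,0,C\delta)$.

\subsection{Smooth control law for bracket-generating models}\label{sec:smooth}

\begin{theorem}\label{thm:smooth}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, there are constants $c,C>0$ such that the following holds whenever $0\le\delta_j\le c$ for all $j$.
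\begin{enumerate}
\item[(i)] For each $U\ge C$ there is a smooth dynamic controller with $|u|\le U$, which uses neither $\bar a$ nor the $\delta_j$, such that
\[
|e(t)|\le C\Big(\max_j\delta_j^{1/j}+U^{-1/d}\Big),\qquad t\ge|e(0)|,
\]
for every reference, every initial condition, and every slip of type $(\delta_1,\dots,\delta_d)$.
\item[(ii)] Suppose that the $E^j$ have constant rank near a point $q_0$ and that $E^{d-1}(q_0)\ne\R^n$. Then there are a static slip of that type and a feasible reference for which every input and every initial configuration give
\[
\limsup_{t\to\infty}|e(t)|\ge c\max_j\delta_j^{1/j}.
\]
\end{enumerate}
\end{theorem}

To construct the controller, list all pairs of fields in $\cY_0$, then all pairs in $\cY_1$, and so on up to $\cY_{d-1}$. Call the list $(Y_\alpha,Z_\alpha)$, $\alpha=1,\dots,N$, and let $j_\alpha$ be the level at which the pair was listed. For angles $\varphi_\alpha$ and $0\le\rho\le1$, define the auxiliary point
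\[
z(q,\varphi,\rho)=e^{c_N\rho W_N}\circ\dots\circ e^{c_1\rho W_1}(q),\qquad
W_\alpha=\cos\varphi_\alpha\,Y_\alpha+\sin\varphi_\alpha\,Z_\alpha .
\]
Given $\rho>0$ and a covector $\pi$ at $z$, let $p=\pi\,\partial z/\partial q$ and define $g\in\R^{m+N}$ by
\[
g_i=pX_i(q),\qquad g_{m+\alpha}=\rho^{j_\alpha-1}\,\pi\,\frac{\partial z}{\partial\varphi_\alpha}.
\]

\begin{lemma}\label{lem:transverse}
The constants $c_\alpha>0$ can be chosen so that $|\partial z/\partial\rho|\le1/4$, $\|\partial z/\partial q-I\|\le1/2$, and
\begin{equation}\label{eq:key}
\rho^j|p|_j\le C|g|,\qquad 0\le j\le d,
\end{equation}
for all $q$, $\varphi$, $\pi$ and $0<\rho\le1$.
\end{lemma}

\begin{proof}
The first two bounds hold if $\sum c_\alpha$ is small. Require also $c_{\alpha-1}\le c_\alpha/2$, with $c_0=0$. Let $A_j=\rho^j|p|_j$ and $H_j=\max_{j\le i\le d}A_i$, both evaluated at $q$. Carry $p$ along the $N$ arcs that lead from $q$ to $z$, so that it ends as $\pi$.

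Fix $\alpha$ and put $j=j_\alpha$. On the first $\alpha$ arcs, \eqref{eq:transport} shows that $|p|_i$ varies at rate at most $2|p|_{i+1}$ for every $i\ge j$. These arcs last at most $\rho$ in total, and $|p|_{d+1}\le C|p|_d$. Gronwall's inequality therefore gives $\rho^i|p|_i\le CH_{j+1}$ along them, for $j+1\le i\le d+1$. Hence $\rho^j|p|_j$ and $\rho^{j+1}p[Y_\alpha,Z_\alpha]$ change by at most $Cc_{\alpha-1}H_{j+1}$ before arc $\alpha$ begins.

Let $W'=\partial W_\alpha/\partial\varphi_\alpha$, so that $[W_\alpha,W']=[Y_\alpha,Z_\alpha]$. Variation of constants on arc $\alpha$ and \eqref{eq:transport} give
\[
\pi\frac{\partial z}{\partial\varphi_\alpha}=\int_0^{c_\alpha\rho}pW'\,dt
=c_\alpha\rho\,pW'+\tfrac12c_\alpha^2\rho^2\,p[Y_\alpha,Z_\alpha]+O\big(c_\alpha^3\rho^{1-j}H_{j+1}\big),
\]
where the last expression is evaluated at the start of the arc. It follows that, at $q$,
\begin{equation}\label{eq:absorb}
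\rho^{j+1}|p[Y_\alpha,Z_\alpha]|\le C\Big(\frac{|g|}{c_\alpha^2}+\frac{A_j}{c_\alpha}+\Big(c_\alpha+\frac{c_{\alpha-1}}{c_\alpha}\Big)H_{j+1}\Big),
\end{equation}
with $C$ independent of $c_1,\dots,c_N$.

The inequality $H_j\le C_j(A_j+|g|)$ is trivial for $j=d$. Suppose that it holds for $j+1$, and require $CC_{j+1}(c_\alpha+c_{\alpha-1}/c_\alpha)\le1/2$ for all $\alpha$ of level $j$. Then \eqref{eq:absorb} bounds $A_{j+1}$ by $A_{j+1}/2$ plus a multiple of $A_j+|g|$. So the inequality holds for $j$, with $C_j$ depending only on the $c_\alpha$ of level at least $j$. All requirements are met by choosing $c_N,c_{N-1},\dots,c_1$ in this order. Since $A_0\le|g|$, the case $j=0$ gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
(i) Define $V(q,\qr,\varphi)\ge0$ by
\begin{equation}\label{eq:V}
V=|z(q,\varphi,\rho)-\qr|,\qquad \rho=\frac{V}{1+V}.
\end{equation}
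The right-hand side is a contraction in $V$ with constant $1/4$. Thus $V$ is well defined, is smooth for $e\ne0$, and satisfies $\frac45|e|\le V\le\frac43|e|$. Take $\pi=(z-\qr)^T/V$. Then $|p|\ge1/2$, so \eqref{eq:key} and Assumption~\ref{ass:2} give $|g|\ge c\rho^d$. The control law is
\[
u_i=-U\chi(V)\frac{g_i}{|g|},\qquad
\dot\varphi_\alpha=-U\chi(V)\,\rho^{j_\alpha-1}\frac{g_{m+\alpha}}{|g|},
\]
where $\chi$ is smooth, takes values in $[0,1]$, vanishes near zero, and equals one for $V\ge U^{-1/d}$. This law is smooth and bounded, so solutions exist for all time.

For $V\ge U^{-1/d}$, differentiation of \eqref{eq:V} gives, almost everywhere,
\[
\Big(1-\frac{\pi\,\partial z/\partial\rho}{(1+V)^2}\Big)\dot V\le-\frac{U|g|}{\bar a}+U\sum_i|ps_i|+1 .
\]
The factor on the left lies in $[3/4,5/4]$. By \eqref{eq:key}, $|ps_i|\le C|g|\sum_j\delta_j\rho^{-j}$. Suppose that $V$ exceeds a large multiple of $\max_j\delta_j^{1/j}+U^{-1/d}$, a threshold that is below one when the $\delta_j$ and $1/U$ are small. Then $\sum_i|ps_i|\le|g|/(4\bar a)$ and $U|g|\ge4\bar a$, so $\dot V\le-8/5$. This proves (i).

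(ii) Choose a frame $Y_l\in\cY_{w_l}$ near $q_0$, with $w_1\le\dots\le w_n$, such that the $Y_l$ with $w_l\le i$ span $E^i$. Every level $j\le d$ occurs, since otherwise the flag would stop growing. The bracket $[Y_i,Y_l]$ is a smooth section of $E^{\max(w_i,w_l)+1}$. For small $R$, Lemma~\ref{lem:integral} therefore applies with $\mu_l=R^{-w_l}$ and $\Lambda=C/R$.

Let $j$ maximize $\delta_j^{1/j}$, take $r$ with $w_r=j$, and let $F=t_r$ be the coordinate given by that lemma. On a ball $B$ of radius $cR$ about $q_0$, one has $|X_iF|\le CR^j$ and $Y_rF\ge1/2$. Let $\chi$ be a cutoff supported in $B$ and equal to one on the concentric ball $\frac12B$, and set
\[
S_i=-\chi\,\frac{X_iF}{Y_rF}\,Y_r .
\]
This slip has the required type if $R$ is a small multiple of $\delta_j^{1/j}$. It makes $F$ constant along every trajectory that stays in $\frac12B$. By Chow's theorem, a feasible reference can shuttle forever inside $\frac14B$ between two points at which $F$ differs by $cR$. Since $F$ is Lipschitz, the error cannot stay below a small multiple of $R$.
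\end{proof}

\subsection{Arbitrary smooth models}\label{sec:main}

When ranks change, counting brackets no longer gives the right exponent (see Section~\ref{sec:cusp}). It is replaced by the following notion.

A \emph{wall of radius} $\eps$ is a set which, in some orthonormal coordinates $(x',w)\in\R^{n-1}\times\R$ with arbitrary origin, is the graph
\[
w=\phi(x'),\qquad |x'|\le\eps,
\]
of a smooth function with $\phi(0)=0$ and $|\nabla\phi|\le1$. Its \emph{leakage} is the maximum of $|\mathbf n\cdot X_i|$ over the wall and over $i$, where $\mathbf n$ is the unit normal. Let $\tau(\eps)$ be the infimum of the leakages of all walls of radius $\eps$. The \emph{order of contact} of the model is
\[
\kappa=\limsup_{\eps\to0}\frac{\log\tau(\eps)}{\log\eps}\in[0,\infty].
\]
It depends only on the slip-free model. The main result can now be stated.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:1} hold.
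\begin{enumerate}
\item[(i)] Let $k>\kappa$. For every sufficiently small $\delta>0$ there is a sampled feedback controller, depending on $\delta$ and $\bar a$, such that
\[
|e(t)|\le C\delta^{1/k},\qquad t\ge0,
\]
for every reference and every slip of size $\delta$, provided that $q(0)$ lies in a certain ball determined by $\qr(0)$. The constant $C$ depends only on $n$. If Assumption~\ref{ass:2} holds and $k>1$, the bound can be achieved for $t\ge1$ from every $q(0)$.
\item[(ii)] Let $0<k<\kappa$. There are arbitrarily small $\delta$ for which some static slip of size $\delta$ and some reference give
\[
\limsup_{t\to\infty}|e(t)|\ge\delta^{1/k}/5
\]
for every input and every initial configuration. Under Assumption~\ref{ass:2}, the reference can be taken feasible.
\end{enumerate}
\end{theorem}

\begin{remark}
In part (ii), the slip and the reference are fixed before the input is chosen. Hence no slip estimator, preview or randomization can improve the exponent $1/\kappa$. Comparing the two theorems, with $U=1/\delta$, also shows that $\kappa\le d$ under Assumption~\ref{ass:2}, with equality under the hypothesis of Theorem~\ref{thm:smooth}(ii).
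\end{remark}

\begin{proof}[Proof of (ii)]
For arbitrarily small $\eps$ there is a wall of radius $\eps$ with leakage at most $\delta=\eps^k$. Set $S_i(x',w)=-\chi(x')(\mathbf n\cdot X_i)\mathbf n$. Here $\mathbf n$ and $X_i$ are evaluated at $(x',\phi(x'))$, and $\chi$ is a cutoff supported in $|x'|<\eps$ and equal to one for $|x'|\le\eps/2$. In the latter cylinder, the derivative of $w-\phi(x')$ along a trajectory is bounded by $C|u|\,|w-\phi(x')|$, so this function cannot change sign.

Let the reference shuttle between $(0,\eps)$ and $(0,-\eps)$ while keeping $|x'|<\eps/20$. Under Assumption~\ref{ass:2}, Chow's theorem provides a feasible reference of this kind. If eventually $|e|<\eps/5$, the robot stays in $|x'|\le\eps/4$ while $w-\phi(x')$ changes sign, which is impossible.
\end{proof}

Part (i) is proved in two steps. Section~\ref{sec:traps} shows that steering can be prevented only by certain closed sets. It then shows that, in the absence of walls of small leakage, these sets are almost invariant under translation away from the zeros of a polynomial. Section~\ref{sec:climb} crosses those zeros by repeating the argument in thinner and thinner slabs.

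\subsection{Traps and their approximate symmetries}\label{sec:traps}

Let $\Omega\subset\R^n$ be open. A relatively closed set $K\subset\Omega$ is a \emph{$\delta$-trap} for $X_1,\dots,X_m$ if
\[
|X_iF(x)|\le\delta|\nabla F(x)|,\qquad i=1,\dots,m,
\]
whenever $F$ is smooth and its restriction to $K$ has a local maximum at $x$. No regularity of $K$ is assumed.

\begin{lemma}\label{lem:trap}
\begin{enumerate}
\item[(a)] For every open $G_0\subset\Omega$ there is a $\delta$-trap $K$, disjoint from $G_0$, with the following property. From every point of $\Omega\setminus K$, sampled feedback steers \eqref{eq:model} into $G_0$, without leaving $\Omega$ and within any prescribed time, for every slip of size $\delta$.
\item[(b)] If $K$ is a $\delta$-trap and $x\in K$, then $\dist(e^{tX_i}x,K)\le C\delta|t|$ for $|t|\le1$, as long as the arc stays within $\frac13\dist(x,\partial\Omega)$ of $x$. Here $C$ depends only on the Lipschitz constant of $X_i$.
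\end{enumerate}
\end{lemma}

\begin{proof}
(a) Obtain $G_{l+1}$ from $G_l$ by adding every open set from which one constant input, applied for a fixed time, keeps all trajectories in $\Omega$ and brings them into a compact subset of $G_l$. Let $K=\Omega\setminus\bigcup_lG_l$. A compact subset of $\Omega\setminus K$ is steered into $G_0$ in boundedly many moves, taken from a finite list. Scaling the inputs makes these moves as short as desired, because the class of slips is invariant under time scaling.

Suppose that $F|_K$ has a local maximum at $x$ and $|X_iF(x)|>\delta|\nabla F(x)|$. Driving the $i$th input alone, with the proper sign, increases $F$ near $x$ at a rate bounded below for all slips. For small $t$, it brings a neighborhood of $x$ into the part of a small closed ball where $F\ge F(x)+ct$. This compact set misses $K$ and thus lies in some $G_l$. Then $x\in G_{l+1}$, a contradiction.

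(b) Let $y=e^{tX_i}x\notin K$, and let $\hat y\in K$ be nearest to $y$. The test function $-|\cdot-y|^2$ shows that the component of $X_i(\hat y)$ along $y-\hat y$ has modulus at most $\delta$. Hence $\dist(y,K)$ grows at rate at most $\delta+C\dist(y,K)$, and Gronwall's inequality applies.
\end{proof}

The norm $\|\cdot\|$ of a polynomial, or of a polynomial field, is the largest modulus of its coefficients. With coordinates $(\xi,\omega)\in\R^{n-1}\times\R$, let
\[
\Omega_0=(-2,2)^{n-1}\times(-6,6),\qquad Q_0=[-\tfrac32,\tfrac32]^{n-1}\times[-5,5].
\]

\begin{proposition}\label{prop:dichotomy}
Let $\eta,M>0$ and $\beta=\eta/(2n+6)$. There is an integer $N$ such that, for all sufficiently small $\eps$ and all polynomial fields $P_1,\dots,P_m$ of degree at most $M$ and norm at most $\eps^{-M}$, one of the following holds.
\begin{enumerate}
\item[(a)] There is a polynomial $\Delta$, of degree at most $N$ and norm one, such that every $1$-trap $K\subset\Omega_0$ for the $P_i$ satisfies
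\[
\dist\big((\xi,\omega+t),K\big)\le\eps^\beta
\quad\text{for }(\xi,\omega)\in K\cap Q_0,\ \ |t|\le|\Delta(\xi,\omega)|/N .
\]
\item[(b)] There is a smooth graph $\omega=\psi(\xi)$ in $\Omega_0$, over a ball of radius $\eps^\eta$, on which $\|\nabla^2\psi\|\le\eps^{-\eta}$ and $|P_i(\omega-\psi)|\le\eps^{-\eta}$ for all $i$.
\end{enumerate}
\end{proposition}

It will be important that $\beta$ does not depend on $M$.

\begin{proof}
If the statement fails, there are $\eps_\nu\to0$ and fields $P_i^\nu$ for which (b) fails and (a) fails with $N=\nu$. Fix a free ultrafilter on the indices. All limits are taken along it, all assertions are meant for a set of indices belonging to it, and the index $\nu$ is omitted. Put $\gamma=2\beta$, so that $\eta=(n+3)\gamma$, and enlarge $M$ to a multiple of $\gamma$.

A sequence $f$ of polynomials or polynomial fields is called \emph{bounded} if its degrees and norms are bounded. It then has a polynomial limit $\bar f$ and an order $v(f)=\lim\log\|f\|/\log\eps\in[0,\infty]$.

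\emph{Step 1: approximate symmetries.} Let $\cM_b$ consist of the bounded fields $Y$ with the following property. For each $b'\in(0,b)$ and each compact $Q\subset\Omega_0$, there is $t_0>0$, independent of $\nu$, such that every $1$-trap $K$ satisfies
\[
\dist(e^{tY}x,K)\le\eps^{b'},\qquad x\in K\cap Q,\quad|t|\le t_0 .
\]
These sets decrease with $b$ and contain all bounded fields when $b\le0$. They have three further properties.
\begin{enumerate}
\item[(M1)] Every bounded $Y$ lies in $\cM_{v(Y)}$. If $\varsigma=1/\max(1,\|P_i\|)$, then $\varsigma P_i\in\cM_{v(\varsigma)}$.
\item[(M2)] If the field $Y$ and the numbers $\varsigma>0$ are bounded and $\varsigma Y\in\cM_b$, then $Y\in\cM_{b-v(\varsigma)}$.
\item[(M3)] $\cM_b$ is closed under sums, brackets, and multiplication by bounded polynomials.
\end{enumerate}
The first part of (M1) is immediate, and the second is Lemma~\ref{lem:trap}(b).

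For the other two, suppose that the flow of a bounded field keeps points of $K$ within $\alpha$ of $K$ for times up to $h$, on a compact neighborhood of $Q$, and that $\alpha/h\to0$. Follow the flow in steps of length $h$ and return to $K$ after each step. The discrete Gronwall inequality gives the bound $C\alpha/h$ up to a fixed time. Taking $h=t_0\varsigma$ proves (M2).

If $Y,Z\in\cM_b$, Lemma~\ref{lem:products}(a) allows $\alpha=C(\eps^{b'}+h^L)$ for the fields $Y+Z$ and $[Y,Z]$, with $L$ arbitrary. Take $h=\eps^\zeta$, with $\zeta$ small and then $L$ large. Since $b'-\zeta$ can be arbitrarily close to $b$, both fields lie in $\cM_b$. Finally, $e^{tfY}x=e^{t'Y}x$ with $|t'|\le C|t|$ when $f$ is bounded. This proves (M3).

\emph{Step 2: an adapted frame.} Let $\mathcal D_b$ be the span of the limits of the elements of $\cM_b$, over the field of rational functions. For $l=1,\dots,n$, let $b_l$ be the largest $b\in\{0,\gamma,2\gamma,\dots,M\}$ with $\dim\mathcal D_b\ge l$. Then $b_1\ge\dots\ge b_n$, and one can choose successively $Y_l\in\cM_{b_l}$ with independent limits. Rounding $b$ down to a multiple of $\gamma$ shows that
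\begin{equation}\label{eq:span}
W\in\cM_b,\ b\le M\quad\Longrightarrow\quad\bar W\in\operatorname{span}\{\bar Y_l:b_l>b-\gamma\}.
\end{equation}

Let $\Delta=\det(Y_1,\dots,Y_n)$, so that $\bar\Delta\ne0$. For $W$ as in \eqref{eq:span}, Cramer's rule gives $\Delta W=\sum_lf_lY_l$ with bounded polynomials $f_l$. It is claimed that
\begin{equation}\label{eq:coeff}
v(f_l)\ge b-b_l-n\gamma .
\end{equation}
To see this, order the indices so that $\|f_{l_1}\|\ge\dots\ge\|f_{l_n}\|$, and put $v_j=v(f_{l_j})$. Only the $j$ with $v_j<\infty$ need attention. For these, let
\[
W_j=\|f_{l_j}\|^{-1}\sum_{i\ge j}f_{l_i}Y_{l_i}.
\]
By (M2) and (M3), $W_1\in\cM_{b-v_1}$. Suppose that $W_j\in\cM_{b-v_j-(j-1)\gamma}$. Its limit has a nonzero component along $\bar Y_{l_j}$, so \eqref{eq:span} gives $b_{l_j}>b-v_j-j\gamma$. The first term of $W_j$ can therefore be subtracted within $\cM_{b-v_j-j\gamma}$, and (M2) yields $W_{j+1}\in\cM_{b-v_{j+1}-j\gamma}$. This induction proves \eqref{eq:coeff}.

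Put $\mu_l=\eps^{b_l}$ and $\Lambda=\eps^{-(n+1)\gamma}$. Apply \eqref{eq:coeff} to $[Y_i,Y_j]\in\cM_{\min(b_i,b_j)}$ and to the fields $\varsigma P_i$ of (M1). Near any point where $\bar\Delta\ne0$, the frame then satisfies the hypothesis of Lemma~\ref{lem:integral}, and the coefficient of $P_i$ along $Y_l$ has modulus at most $\Lambda/\mu_l$.

\emph{Step 3: the alternative.} Now write $\Delta\,\partial_\omega=\sum_lf_lY_l$. Suppose first that $v(f_l)\ge\gamma$ whenever $b_l=0$. Every term then lies in $\cM_\gamma$, by (M1) or (M3), and so does $\Delta\,\partial_\omega$. In a fixed short time, the flow of this field moves a point $x$ vertically by any amount up to $c|\Delta(x)|$. Since $\beta<\gamma$, alternative (a) holds with $\Delta/\|\Delta\|$ and a fixed $N$, a contradiction.

Hence $b_r=0$ and $v(f_r)<\gamma$ for some $r$. Choose $x_0\in\Omega_0$ at which the limits of $\Delta$ and $f_r/\|f_r\|$ are nonzero. Let $F=t_r$ be the coordinate centered at $x_0$ given by Lemma~\ref{lem:integral}. The frame converges smoothly to a frame near $x_0$, so $F$ is bounded in $C^2$ on a fixed neighborhood. Moreover,
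\[
|\partial_\omega F(x_0)|=\Big|\frac{f_r(x_0)}{\Delta(x_0)}\Big|\ge\eps^\gamma,
\qquad |P_iF|\le2n\Lambda\ \text{ within distance }c/\Lambda\text{ of }x_0 .
\]
By the implicit function theorem, $\{F=0\}$ contains a graph $\omega=\psi(\xi)$ through $x_0$ over a ball of radius $c\eps^{2\gamma}$. On it, $|\partial_\omega F|\ge\eps^\gamma/2$, $|\nabla\psi|\le C\eps^{-\gamma}$ and $\|\nabla^2\psi\|\le C\eps^{-3\gamma}$. Over the ball of radius $\eps^\eta$, this graph stays within $C\eps^{(n+2)\gamma}=o(1/\Lambda)$ of $x_0$. There,
\[
|P_i(\omega-\psi)|=|P_iF|/|\partial_\omega F|\le C\eps^{-(n+2)\gamma}.
\]
Thus (b) holds, which is again a contradiction.
\end{proof}

\subsection{Ultimate boundedness in the absence of walls}\label{sec:climb}

This section proves Theorem~\ref{thm:main}(i). Since $k>\kappa$, there is $\eta\in(0,1)$ such that, for all small $\eps$,
\begin{equation}\label{eq:nowall}
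\text{no wall of radius }\eps^{1+3\eta}\text{ has leakage at most }\eps^{k-3\eta}.
\end{equation}
If $k>1$, take also $\eta<k-1$.

Fix $q_0\in\R^n$, and use the coordinates $x=(x',w)=(q-q_0)/\eps$ on $\Omega=(-10,10)^n$. Let $T_i$ be the Taylor polynomial of degree $\lceil k\rceil$ of $x\mapsto X_i(q_0+\eps x)$. The remainder is at most $\eps^k$ for small $\eps$. Hence every $\eps^k$-trap for the $X_i$ becomes a $2\eps^k$-trap for the $T_i$, and such a set will simply be called a trap. All estimates below are uniform in $q_0$ and in the trap.

\emph{Step 1: parameters.} Let $\beta=\eta/(2n+6)$, and choose an integer $D\ge8(k+1)/\beta$. Take $N$ from Proposition~\ref{prop:dichotomy} with $M=D(\lceil k\rceil+1)$, and then choose an integer $J\ge8(k+1)N/\beta$. Put
\[
\lambda=\eps^{(k+1)/(JD)},\qquad\vartheta=\eps^{\beta/2}.
\]
These choices give
\begin{equation}\label{eq:scales}
\lambda^{JD}=\eps^{k+1},\qquad\lambda^J\ge\eps^{\beta/8},\qquad\lambda^{DN}\ge\eps^{\beta/8}.
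\end{equation}
For small $\delta$, one can choose $\eps\in[\delta^{1/k},2\delta^{1/k}]$ such that $1/\lambda$ is an integer. It suffices to treat slip of size $\eps^k$. Finally, let $\zeta>0$ be a small constant, to be fixed in Step 4 in terms of $n$, $N$ and $J$.

\emph{Step 2: a tree of slabs.} A slab of generation $j\le J$ is a chart $\Psi:\Omega_0\to\Omega$ of the form
\begin{equation}\label{eq:chart}
\Psi(\xi,\omega)=\big(x_0'+\ell\xi,\ w_0+\ell\phi(\xi)+\ell^D\omega\big),\qquad\ell=\lambda^j,
\end{equation}
where $\phi$ is a polynomial of degree at most $D$ whose norm is bounded independently of $\eps$. Its \emph{base} is $x_0'+\ell[-1,1]^{n-1}$, and $\omega$ is its \emph{height} coordinate. The only slab of generation zero is the identity.

In a slab, the pulled-back field $\ell^D\Psi^*T_i$ has components $\ell^{D-1}T_i'$ and $T_i^w-\nabla\phi\cdot T_i'$, where $T_i=(T_i',T_i^w)$ is evaluated at $\Psi(\xi,\omega)$. It is thus a polynomial field of degree at most $M$ and bounded norm. The Jacobian of $\Psi^{-1}$ has norm at most $C\ell^{-D}$. For small $\eps$, traps therefore pull back to $1$-traps for
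\[
P_i=\eps^{\eta-k}\ell^D\,\Psi^*T_i ,
\]
and Proposition~\ref{prop:dichotomy} applies.

Suppose that alternative (b) holds. The image of its graph is a graph in $(x',w)$ over a ball of radius $R=\ell\eps^\eta$, with Hessian at most $C/R$. Viewed over its tangent plane at the center, it contains a wall of radius $cR\ge\eps^{3\eta}$. Its defining function $G=\ell^D(\omega-\psi)$ satisfies $\partial_wG=1$ and $|T_iG|\le\eps^{k-2\eta}$ on it. In the original coordinates, this contradicts \eqref{eq:nowall}. So (a) holds in every slab, with some polynomial $\Delta$.

If $j<J$, apply Lemma~\ref{lem:cover} to $\Delta$. For each regular cube, with center $\xi_0$, and each of its polynomials $\phi_l$, define a \emph{child} of $\Psi$ by
\[
(\xi,\omega)\mapsto\Psi\big(\xi_0+\lambda\xi,\ \phi_l(\xi_0+\lambda\xi)+\lambda^D\omega\big).
\]
This has the form \eqref{eq:chart} with generation $j+1$. All these charts take values in $\Omega$, because $|\phi_l|\le8$ on the doubled cube. Points of the base that correspond to nonregular cubes are called \emph{exceptional}.

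If $j=J$, consider the polynomials $p_i(\xi)=T_i^w-\nabla\phi\cdot T_i'$, evaluated at $\omega=0$. The same use of \eqref{eq:nowall}, now for the graph $\omega=0$, shows that $\|p_i\|\ge\eps^{k-2\eta}$ for some $i$. By \eqref{eq:sublevel}, one has $|p_i|\ge c\|p_i\|$ outside a fraction $\zeta$ of the base. The points of that fraction are also called exceptional.

The bases of generation $j$ cover almost every point at most $N^j$ times. Hence the exceptional points of all slabs fill a fraction at most $(J+1)N^J\zeta$ of $[-1,1]^{n-1}$.

\emph{Step 3: climbing through a slab.} Set $C_J=1$ and $C_j=11NC_{j+1}+1$. The following holds for every fixed $L$ and all sufficiently small $\eps$.

\begin{quote}
Let $x'_*$ be a nonexceptional point in the base of a slab of generation $j$. Let $x$ be a point of a trap $K$, with $|x'-x'_*|\le L\vartheta$ and with height $|\omega|\le2$. Then $K$ contains a point $\tilde x$ with $|\tilde x'-x'|\le C_j\vartheta$ whose height lies in $[\omega+1,\omega+2]$.
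\end{quote}

Let $\xi_*$ correspond to $x'_*$. By \eqref{eq:scales}, a displacement $O(\vartheta)$ in $x'$ changes $\xi$ by $O(\eps^{3\beta/8})=o(\lambda^D)$.

For $j=J$, follow the field $T_i$ selected in Step 2 for the signed time $t=\frac32\ell^D/p_i(\xi_*)$, which is $O(\eps^{1+2\eta})$. Along this arc,
\[
\ell^D\dot\omega=p_i(\xi)+O(\eps^{k+1})=(1+o(1))\,p_i(\xi_*),
\]
so the height increases by $3/2+o(1)$. By Lemma~\ref{lem:trap}(b), the endpoint lies within $C\eps^k|t|=o(\ell^D)$ of $K$. A nearest point of $K$ is the required $\tilde x$.

For $j<J$, assume the assertion for generation $j+1$, with $L+C_j$ in place of $L$. Let $\phi_l$ be the polynomials of the regular cube containing $\xi_*$. Move from one point of $K$ to another by the following two rules.
\begin{enumerate}
\item If $|\omega-\phi_l(\xi)|\le2\lambda^D$ for some $l$, climb through the corresponding child. The height increases by an amount in $[\lambda^D/2,3\lambda^D]$, and $x'$ moves by at most $C_{j+1}\vartheta$.
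\item Otherwise, $|\Delta|/N\ge h:=c\lambda^{DN}$ by Lemma~\ref{lem:cover}. Use alternative (a) to pass to a point of $K$ within $\eps^\beta=o(h)$ of $(\xi,\omega+h)$, in the coordinates of the slab.
\end{enumerate}
Stop as soon as the total gain in height reaches one.

As long as $x'$ stays within $(L+C_j)\vartheta$ of $x'_*$, each $\phi_l$ varies by $o(\lambda^D)$. A given child is then used only from an interval of heights of length $5\lambda^D$, and hence at most $11$ times. The second rule is used $O(1/h)$ times and moves $x'$ by $O(\eps^{7\beta/8})\le\vartheta$ in total. So $x'$ never moves by more than $C_j\vartheta$, which proves the assertion.

\emph{Step 4: joining most pairs of points.} In the slab of generation zero, the same procedure can be stopped at a prescribed height $w_*\in[-1,1]$ above the starting height. It suffices that $|w_*-\phi_l(x'_*)|>6\lambda^D$ for all $l$. Indeed, the first rule then cannot jump over $w_*$, and the last use of the second rule can be shortened. The final height is within $\eps^\beta$ of $w_*$, and $x'$ has moved by at most $C_0\vartheta$. The excluded pairs $(x'_*,w_*)$ fill a fraction at most $(J+1)N^J\zeta+o(1)$ of $[-1,1]^n$.

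Carry out this construction for each of the $2n$ signed coordinate directions. Given $x,y\in[-1,1]^n$, consider the polygon that changes the coordinates of $x$ into those of $y$ one at a time. Call $(x,y)$ \emph{good} if the endpoint of each edge is excluded for neither of the two directions parallel to that edge. For a uniformly random pair, each endpoint is uniformly distributed. Thus $\zeta$ can be fixed so that the pairs that are not good form a fraction at most $3^{-2n}/10$.

Suppose that $(x,y)$ is good and that a trap contains a point within $L\vartheta$ of $x$. Follow the polygon inside the trap. Each coordinate is set to within $\vartheta$ of its target and is later disturbed by at most $nC_0\vartheta$. These bounds do not depend on $L$. Fixing $L=n(1+nC_0)$ therefore gives
\begin{equation}\label{eq:link}
(x,y)\text{ good},\quad K\cap\overline{B(x,L\vartheta)}\ne\emptyset
\quad\Longrightarrow\quad K\cap B(y,L\vartheta)\ne\emptyset .
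\end{equation}

Call $x$ a \emph{hub} if $(x,z)$ and $(z,x)$ are both good for more than half of the points $z$. Any two hubs are linked through a common $z$, so \eqref{eq:link} also holds for every pair of hubs. The points that are not hubs form a fraction at most $\frac25\,3^{-2n}$ of the cube.

Let $x$ and $y$ be hubs, and apply Lemma~\ref{lem:trap}(a) with $G_0=B(y,L\vartheta)$. The resulting trap misses $G_0$, so it misses $\overline{B(x,L\vartheta)}$. Consequently, the ball around $x$ can be steered into the ball around $y$, inside $\Omega$ and as fast as desired, for every slip of size $\eps^k$.

\emph{Step 5: the controller.} Tile the configuration space by cubic cells of side $2\eps/3$. A block of $3^n$ cells is a cube $q_0+\eps[-1,1]^n$ of the kind just studied. Each cell lies in $3^n$ blocks, and each of these rules out a fraction at most $\frac25\,3^{-n}$ of the cell. Hence every cell contains a point that is a hub of all its blocks. Call the ball of radius $L\vartheta\eps$ around that point the \emph{station} of the cell.

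Let $q(0)$ lie in the station of the cell containing $\qr(0)$, and sample the reference with period $\eps/2$. Consecutive samples lie in equal or adjacent cells. After each sample, use Step 4 to steer the robot, within one period, from the station of the previous cell to that of the new cell. The robot stays in the set $\Omega$ of the block centered at the previous cell. Thus $|e|\le C\eps\le2C\delta^{1/k}$, with $C$ depending only on $n$.

Finally, let Assumption~\ref{ass:2} hold and let $k>1$. Consider a nonempty $\eps^k$-trap in $\R^n$, in the original coordinates. By Lemmas~\ref{lem:products}(b) and~\ref{lem:trap}(b), every point within a fixed distance $r_0$ of the trap is within $C\eps^k$ of it. Since the distance function is continuous, every point of $\R^n$ is then within $C\eps^k$ of the trap. As $k>1+\beta/2$, the trap meets every station.

The trap that Lemma~\ref{lem:trap}(a) associates with a station is therefore empty. So the initial station can be reached during the first period from every $q(0)$. This completes the proof of Theorem~\ref{thm:main}. \qed

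\section{Examples}\label{sec:examples}

\subsection{A differential-drive robot with trailers}

Let the robot of Section~\ref{sec:model} tow $N\ge0$ trailers, each attached by a link of unit length to the midpoint of the preceding axle. Axle $i$ has midpoint $O_i$, heading $\theta_i$, forward unit vector $\mathbf t_i$ and lateral unit vector $\mathbf n_i$. The index $i=0$ refers to the robot. With lateral slip $\sigma_i$ at each axle,
\[
O_{i-1}=O_i+\mathbf t_i,\qquad\dot O_i=v_i(\mathbf t_i-\sigma_i\mathbf n_i),\qquad|\sigma_i(t)|\le\bar\sigma_i .
\]
The configuration is $q=(O_N,\theta_0,\dots,\theta_N)$.

\begin{proposition}
For small $\bar\sigma_i$, the infimum over all controllers of the ultimate bound on $|e|$, in the worst case over slips and references, lies between two positive multiples of
\[
\max_{0\le i\le N}\ \bar\sigma_i^{1/(i+1)} .
\]
The constants depend only on the vehicle and on $\bar a$. The same holds if only feasible references are considered.
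\end{proposition}

\begin{proof}
Let $D_N$ be the translation along $\mathbf t_N$, and let
\[
D_j=\cos(\theta_j-\theta_{j+1})D_{j+1}+\sin(\theta_j-\theta_{j+1})\,\partial_{\theta_{j+1}} .
\]
For $j<N$, the fields $D_j$ and $[\partial_{\theta_j},D_j]$ have the same span as $D_{j+1}$ and $\partial_{\theta_{j+1}}$. By induction, $E^j$ is spanned by $\partial_{\theta_0},\dots,\partial_{\theta_j},D_j$ for $j\le N$, and $E^{N+1}=\R^{N+3}$. By periodicity, Assumptions~\ref{ass:1} and~\ref{ass:2} hold with $d=N+1$. Moreover, $E^j$ is the common kernel of the forms $\mathbf n_i\cdot dO_i$ with $i\ge j$.

Let $\partial_{\theta_0},D_0,W_0,\dots,W_N$ be the frame dual to $d\theta_0$, $\mathbf t_0\cdot dO_0$ and the forms $\mathbf n_i\cdot dO_i$. Then $W_i$ spans $E^{i+1}$ modulo $E^i$, and
\[
\dot q=\dot\theta_0\,\partial_{\theta_0}+v_0D_0-\sum_i\sigma_iv_iW_i .
\]
Since $v_i=\mathbf t_i\cdot\dot O_{i-1}$, one has $v_i=h_iv_0$ with $h_i$ a bounded function of the angles and of $\sigma_0,\dots,\sigma_{i-1}$. This is \eqref{eq:model} with slip of type $\delta_{i+1}=C\bar\sigma_i$. Theorem~\ref{thm:smooth}(i), with $U$ large, gives the upper bound.

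For the lower bound, let only axle $i$ slip. Repeat the proof of Theorem~\ref{thm:smooth}(ii) with the above frame at an aligned configuration, where $h_i=1$. The coordinate $F$ associated with $W_i$ satisfies $\partial_{\theta_0}F=0$ and $|D_0F|\le CR^{i+1}$. The slip $\sigma_i=\chi D_0F/(h_iW_iF)$ is $O(R^{i+1})$ and keeps $F$ constant where $\chi=1$. The rest of the argument is unchanged.
\end{proof}

Thus, when the slip of the last trailer dominates, halving the worst-case error calls for a reduction of that slip by a factor of order $2^{N+1}$. The upper bound includes jackknifed configurations, where the degree of nonholonomy can be as large as the Fibonacci number $F_{N+3}$ \citep{Jean96}. That degree does not govern the accuracy.

\subsection{A controllable model with fractional order of contact}\label{sec:cusp}

In $\R^3$, take the control fields $\partial_z$, $f_i\partial_x$ and $f_i\partial_y$, $i=1,2,3$, where near the origin
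\[
f_1=y^2-x^3,\qquad f_2=y^3,\qquad f_3=z^5 .
\]
Extend the $f_i$ so that Assumption~\ref{ass:1} holds and $\max_i|f_i|$ is bounded below outside every neighborhood of the origin. Five brackets with $\partial_z$ show that Assumption~\ref{ass:2} holds with $d=5$.

On a wall of radius $\eps$ and small leakage $\tau$, the normal is almost orthogonal to $\partial_z$, so $|f_i|\le2\tau$. This forces $|x|,|y|\le C\tau^{2/9}$. The plane over which the wall is a graph contains a unit vector orthogonal to $\partial_z$, and the wall has width $2\eps$ in that direction. Hence $\tau\ge c\eps^{9/2}$.

Conversely, the surface $y=x^{3/2}$ contains a wall of radius $\eps$ centered at $x=2\eps$, $z=0$, and its leakage is $O(\eps^{9/2})$. Therefore $\kappa=9/2$. By Theorem~\ref{thm:main}, the critical power is $\delta^{2/9}$, and every smaller exponent is achieved from all initial configurations.

\section{Conclusions}

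For smooth driftless models with bounded derivatives, the worst-case tracking exponent under slip is the reciprocal of the order of contact $\kappa$. Bounded longitudinal slip does not affect this exponent, and neither does knowledge of the lateral slip. For uniformly bracket-generating models with a regular derived flag, a smooth controller that estimates no slip parameter attains the optimal order.

The lower bounds use references that maneuver in a small region, so particular references may be tracked more accurately. For singular models, the controller is obtained from an existence argument. It remains open whether the endpoint $k=\kappa$ is always attained, and whether smooth feedback always suffices.

\appendix

\section{Supporting results}

\subsection{Approximate first integrals}

\begin{lemma}\label{lem:integral}
Let $Y_1,\dots,Y_n$ be a smooth frame near $x_0$, with $[Y_i,Y_j]=\sum_lc_{ij}^lY_l$. Suppose that $0<\mu_1\le\dots\le\mu_n$ and
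\[
|c_{ij}^l|\le\Lambda\min\{1,\ \mu_{\max(i,j)}/\mu_l\}.
\]
Define local coordinates by $x=e^{t_1Y_1}\circ\dots\circ e^{t_nY_n}(x_0)$. Then $dt_1,\dots,dt_n$ is dual to the frame at $x_0$, and $Y_1t_r=0$ for $r>1$. At the points of the coordinate neighborhood where $\sum_i|t_i|\le1/(2n\Lambda)$,
\[
|Y_jt_r|\le2\mu_j/\mu_r .
\]
\end{lemma}

\begin{proof}
The first two assertions follow from the definition of the coordinates. Carry the covector $p=dt_r(x)$ backward along the $n$ arcs joining $x_0$ to $x$, and put $h_j=pY_j$. On the arc of $Y_j$, the function $h_j$ equals $dt_r(\partial x/\partial t_j)$. This is one if $j=r$ and zero otherwise.

Let $A$ be the maximum of $|h_j|/\mu_{\max(i,j)}$ over all $i$ and $j$ and all points of the arc of $Y_i$. On that arc, \eqref{eq:transport} gives
\[
|\dot h_j|\le\Lambda A\sum_l\min\{1,\ \mu_{\max(i,j)}/\mu_l\}\,\mu_{\max(i,l)}\le n\Lambda A\,\mu_{\max(i,j)} .
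\]
The arcs between those of $Y_j$ and $Y_i$ have index at most $\max(i,j)$. Integrating from the arc of $Y_j$ therefore gives $A\le1/\mu_r+A/2$. The result follows by evaluating at $x$, which lies on the arc of $Y_1$.
\end{proof}

\subsection{Products of flows}

The next two facts are classical \citep{JK,Jean12}. The arguments are recalled because uniformity is needed.

\begin{lemma}\label{lem:products}
\begin{enumerate}
\item[(a)] For each $L$ and small $|t|$, the maps $e^{t(Y+Z)}$ and $e^{t[Y,Z]}$ agree up to $O(|t|^L)$ with products of flows of $Y$ and $Z$ of durations $O(|t|^{1/2})$. The number of factors depends only on $L$. The error is locally uniform over families of fields bounded in $C^\infty$.
\item[(b)] Under Assumptions~\ref{ass:1} and~\ref{ass:2}, there is $r_0>0$ such that any two points at distance at most $r_0$ are joined by a bounded number of arcs of the fields $\pm X_i$, each of duration at most one.
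\end{enumerate}
\end{lemma}

\begin{proof}
(a) The free nilpotent Lie group of step $2L$ on two generators $Y,Z$ is generated by their one-parameter subgroups. Write $\exp(\pm(Y+Z))$ and $\exp(\pm[Y,Z])$ as finite products in this group, and apply the dilation of ratio $s$. For actual vector fields, the resulting identities hold up to order $2L$ in the Taylor expansion in $s$. Take $s=|t|$ for the sum and $s=|t|^{1/2}$ for the bracket.

(b) For each $Y\in\cY_d$, iterated commutators of the flows of the $X_i$ give maps $x\mapsto x+sY(x)+o(s)$ that are continuous in $s$, with error uniform in $x$. At each $x$, some $n$ fields of $\cY_d$ have determinant bounded away from zero, uniformly in $x$. Composing their maps gives $x+\sum_ls_lY_l(x)+o(|s|)$. By Brouwer's theorem, these points cover a ball of fixed radius.
\end{proof}

\subsection{Sublevel sets of polynomials}

The polynomials $f$ of norm one and bounded degree form a compact set, and each has a zero set of measure zero. Hence, uniformly in such $f$,
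\begin{equation}\label{eq:sublevel}
\operatorname{meas}\{\xi\in[-1,1]^{n-1}:|f(\xi)|\le r\}\to0\qquad\text{as }r\to0 .
\end{equation}

\begin{lemma}\label{lem:cover}
Given integers $N,D\ge1$ and $\zeta>0$, there is $C$ such that the following holds for all small $\lambda$ with $1/\lambda$ an integer. Let $\Delta(\xi,\omega)$ have degree at most $N$ and norm one, and divide $[-1,1]^{n-1}$ into cubes of side $2\lambda$. All but a fraction $\zeta$ of these cubes are \emph{regular}, in the following sense. There are at most $N$ polynomials $\phi_l(\xi)$, of degree at most $D$ and norm at most $C$, such that on the concentric doubled cube $|\phi_l|\le8$ and
\[
|\Delta(\xi,\omega)|\ge\lambda^{DN}/C
\quad\text{if }|\omega|\le5\text{ and }|\omega-\phi_l(\xi)|>2\lambda^D\text{ for all }l .
\]
\end{lemma}

\begin{proof}
For fixed $\lambda$, a sufficiently small change of $\Delta$ only doubles $C$. It may therefore be assumed that the coefficient of $\omega^N$, which is a constant, is nonzero, and that the discriminant in $\omega$ is a nonzero polynomial in $\xi$. Apply \eqref{eq:sublevel} to the normalized discriminant and to a coefficient of norm one in the expansion of $\Delta$ in powers of $\omega$. For a suitable $r>0$ and small $\lambda$, both have modulus at least $r$ at the centers of all but a fraction $\zeta$ of the cubes. Let $\xi_0$ be such a center. Constants may now depend on $r$.

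Some complex circle $|\omega|=R\in[6,7]$ stays at distance at least $1/(2N+2)$ from all roots of $\Delta(\xi_0,\cdot)$. Factoring this polynomial shows that $|\Delta|\ge c$ on the circle. For $\xi$ in a complex ball of radius $c$ about $\xi_0$, this bound persists and the discriminant does not vanish. The roots inside the circle are thus holomorphic functions $\psi_l(\xi)$ on that ball, bounded by $7$. The minimum modulus principle gives
\[
|\Delta(\xi,\omega)|\ge c\prod_l|\omega-\psi_l(\xi)|,\qquad|\omega|\le5 .
\]

Let $\phi_l$ be the Taylor polynomial of degree $D$ of $\operatorname{Re}\psi_l$ at $\xi_0$, for real $\xi$. By Cauchy's estimates, $\|\phi_l\|\le C$ and $|\phi_l-\operatorname{Re}\psi_l|\le C\lambda^{D+1}\le\lambda^D$ on the doubled cube. Under the stated condition, each factor of the product is therefore at least $\lambda^D$.
\end{proof}

\end{document}
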